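# Limitations of the Dai–Yuan direction as a restart direction for Newton's method

Claude

*Autonomous unpublished manuscript*

**Summary.** Dai [2] proved that any optimization method with the Wolfe line search becomes globally convergent if its direction is replaced by the Dai–Yuan direction whenever the latter is closer in angle to the negative gradient. We determine what this restart costs for Newton's method. Firstly, with exact line searches and $n\ge4$, the supremum of the asymptotic rates at a minimizer whose Hessian has condition number $\kappa$ is $(\kappa-1)/(\kappa+1)$, as for steepest descent. Secondly, consider a uniformly convex $C^4$ function with generic second and third derivatives at the minimizer, where $n\ge2$. With unit Newton steps and nearly exact searches along restart directions, asymptotically at least half of the nearby starting points give only linear convergence. Thirdly, for $n\ge3$, no similarity-invariant restart test with a finite memory of the iterates removes the defect. For each such test there is a $C^\infty$ function with bounded level sets, not necessarily convex, on which the method with exact searches converges either to a nonstationary point or only linearly to a nondegenerate local minimizer. For restarts along the negative gradient, a test of this kind does give both global and quadratic convergence.

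*Mathematics Subject Classification:* 49M15, 65K05, 90C30

## 1. Introduction

This paper asks how far the restart theorem of [2] can be strengthened. We minimize a smooth function $f$ on $\mathbb R^n$, with gradient $g$, by an iteration

$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.1}$$

Write $f_k,g_k,G_k$ for the value, gradient and Hessian at $x_k$, and put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Wolfe conditions are

$$f_{k+1}-f_k\le\delta g_k^Ts_k,\qquad l_k:=\frac{g_{k+1}^Td_k}{g_k^Td_k}\le\sigma, \tag{1.2}$$

where we take $0<\delta<1/2$ and $\delta<\sigma<1$. The strong Wolfe conditions also require $|l_k|\le\sigma$. An exact line search takes the first local minimizer along $d_k$, so that $l_k=0$.

The Newton direction and the direction of Dai and Yuan [3] are

$$d_k^{(1)}=-G_k^{-1}g_k,\qquad d_k^{(2)}=-g_k+\frac{\|g_k\|^2}{s_{k-1}^Ty_{k-1}}\,s_{k-1}. \tag{1.3}$$

Let $\theta_k^{(i)}$ be the angle between $d_k^{(i)}$ and $-g_k$. For $k\ge2$, the restart rule of [2] is

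$$d_k=\begin{cases}d_k^{(1)},&\text{if }\cos\theta_k^{(1)}\ge\cos\theta_k^{(2)},\\ d_k^{(2)},&\text{otherwise.}\end{cases} \tag{1.4}$$

We always take $d_1=d_1^{(1)}$, with $G_1$ positive definite. Iteration $k$ is called a *Newton iteration* or a *restart* according to the direction chosen. If $G_k$ is singular, it is a restart.

Theorem 4.1 of [2] shows that (1.2) and (1.4) give $\liminf\|g_k\|=0$ when the level set is bounded and $g$ is Lipschitz continuous near it. There $d_k^{(1)}$ may come from any method, and Newton's method is the first motivating example. Since $d_k^{(2)}$ retains curvature information, it is suggested in [2] that this direction may be a better restart direction than $-g_k$. No rate of convergence is given.

Several earlier results are related. Shanno [11] used the Fletcher–Reeves angle in a test for restarting along $-g_k$. Globalizations of Newton's method by gradient directions are studied in [5, 12]. Crowder and Wolfe [1] and Powell [9] showed that conjugate gradients with a nonstandard first direction can converge only linearly on a quadratic. Das Gupta et al. [4] computed examples on which nonlinear conjugate gradient methods do no better than steepest descent over a few iterations. Mascarenhas [8] showed that Newton's method with a line search can converge to a nonstationary point. These negative results each concern a single type of direction. They leave open whether a method that may choose between the two directions (1.3) at every iteration can avoid both failures. To our knowledge, this question and the rate of (1.4) have not been settled before.

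In Section 2 we find the worst-case rate of the method (1.4) for $n\ge4$. In Section 3 we show that, under accurate line searches, the loss of superlinear convergence is typical. In Section 4 we prove that for $n\ge3$ no invariant test with finite memory avoids both failures, although one does if $d_k^{(2)}$ is replaced by $-g_k$. The last section gives conclusions.

## 2. The worst-case rate of convergence

Following [2], we normalize the directions by setting

$$p_k=\frac{d_k}{-g_k^Td_k},\qquad q_k=\|p_k\|^2=\frac1{\|g_k\|^2\cos^2\theta_k}, \tag{2.1}$$

where $\theta_k$ is the angle between $d_k$ and $-g_k$. Define $p_k^{(i)}$ and $q_k^{(i)}$ in the same way. When $G_k$ is positive definite, (1.4) restarts exactly if $q_k^{(2)}<q_k^{(1)}$. Since $g_k^Tp_k=-1$ and $g_{k+1}^Tp_k=-l_k$, formula (1.3) gives

$$p_{k+1}^{(2)}=p_k-(1-l_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad q_{k+1}^{(2)}=q_k+\frac{1-l_k^2}{\|g_{k+1}\|^2}. \tag{2.2}$$

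The second relation is the identity behind the self-adjusting property in [2]. It yields an upper bound on the rate in terms of

$$\rho^*=\rho^*(\kappa,\tau)=\Big(1-(1-\tau^2)\frac{4\kappa}{(\kappa+1)^2}\Big)^{1/2}.$$

Note that $\rho^*(\kappa,0)=(\kappa-1)/(\kappa+1)$.

**Theorem 2.1** *Let $f$ be $C^2$, and let the method (1.1)–(1.4) generate an infinite sequence converging to a stationary point $x^*$ whose Hessian is positive definite with condition number $\kappa$. Suppose that $\limsup|l_k|\le\tau<1$, and that every sufficiently late Newton iteration has $\alpha_k=1$ or $l_k=0$. Then*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rho^*(\kappa,\tau).$$

*Proof.* Take $x^*=0$ and fix $r\in(\rho^*,1)$. All estimates below are for large $k$. By (1.4) and the Kantorovich inequality [7],

$$\cos^2\theta_k\ge\cos^2\theta_k^{(1)}\ge\frac{4\kappa}{(\kappa+1)^2}-o(1). \tag{2.3}$$

Hence $q_k\|x_k\|^2$ lies between two positive constants, and $\pi_k:=q_{k-1}/q_k=O(\|x_k\|^2/\|x_{k-1}\|^2)$. Since $f_k\le f_{k-1}$, there is an $M\ge1$ with $\pi_k\le r^2M$.

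If iteration $k$ is a restart, then (2.2) and (2.3) give

$$\pi_k=1-(1-l_{k-1}^2)\cos^2\theta_k\le r^2.$$

Along Newton iterations we have $\alpha_k\to1$, because $1-l_k=\alpha_k(1+o(1))$ there. Thus $\|x_{k+1}\|=o(\|x_k\|)$ along them, and $\pi_k\le r^2/M$ whenever iteration $k-1$ is a Newton iteration.

Put $\chi_k=1$ for a Newton iteration and $\chi_k=0$ for a restart. In every case $\pi_k\le r^2M^{\chi_k-\chi_{k-1}}$. Multiplying these inequalities gives $1/q_k=O(r^{2k})$, and so $\|x_k\|=O(r^k)$. $\square$

To show that the bound is sharp we use sequences that are rotated and contracted at each step. This device goes back to the example in [1]. Here we need a family in which both angles in (1.4) can be prescribed.

Let $\rho,\gamma\in(0,1)$ and $\tau\in[0,1)$. Put $\lambda_1=1-\gamma$, $\lambda_2=1+\gamma$ and $a=(1-\rho^2)(1+\tau)/(1-\tau)$, and assume that

$$(1-\rho)^2\le a\lambda_1,\qquad a\lambda_2\le(1+\rho)^2. \tag{2.4}$$

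Then there are complex numbers $\omega_i$ with $|\omega_i|=1$ and $|1-\rho\omega_i|^2=a\lambda_i$. Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. Let $H=\operatorname{diag}(\lambda_1,\lambda_2)$ and $U=\operatorname{diag}(\omega_1,\omega_2)$, and define

$$Q(x)=\tfrac12x^THx,\qquad x_1=\big((2\lambda_1)^{-1/2},(2\lambda_2)^{-1/2}\big),\qquad x_{k+1}=\rho Ux_k. \tag{2.5}$$

**Lemma 2.2** *For the function and sequence (2.5), with $d_k$ taken along $s_k$, we have*

$$\|g_k\|=\rho^{k-1},\qquad\|s_k\|=\sqrt a\,\rho^{k-1},\qquad\|x_k\|=\rho^{k-1}/\sqrt{1-\gamma^2},$$

$$l_k=-\tau,\qquad Q(x_{k+1})-Q(x_k)=\tfrac12(1-\tau)g_k^Ts_k<0,$$

$$\cos^2\theta_k=\frac{1-\rho^2}{1-\tau^2},\qquad\cos^2\theta_k^{(1)}=1-\gamma^2.$$

*The two complex components of $s_k$ have equal moduli, and $s_k=a\,d_k^{(2)}$ for $k\ge2$.*

*Proof.* The map $U$ is orthogonal and commutes with $H$, so all claims but the last need only be checked for $k=1$. We have $g_1^Tx_1=\|g_1\|^2=1$ and $\|x_1\|^2=1/(1-\gamma^2)$. Each component of $s_1$ has squared modulus $a/2$, so $\|s_1\|^2=s_1^THs_1=a$. From $\rho^2=x_2^THx_2=1+2g_1^Ts_1+a$ we get $g_1^Ts_1=-a/(1+\tau)$. These values, with $d_1^{(1)}=-x_1$, give the displayed formulae.

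For $k\ge2$ we have $a\,d_k^{(2)}=-aHx_k+\rho^2s_{k-1}$. This equals $s_k$, because the choice of $\omega_i$ gives

$$s_k-\rho^2s_{k-1}=\big(\rho U+\rho U^{-1}-(1+\rho^2)I\big)x_k=-aHx_k.\qquad\square$$

**Theorem 2.3** *Let $n\ge4$. Suppose that either $\tau=0$ and $\kappa>1$, or $0<\tau\le1-2\delta$ and $\kappa\ge5$. For every $\rho<\rho^*(\kappa,\tau)$ close enough to $\rho^*$, there are a uniformly convex $f\in C^\infty(\mathbb R^n)$, whose Hessian at its minimizer $x^*$ has condition number $\kappa$, and a starting point with the following property. The method (1.4) with $\alpha_k\equiv1$ satisfies (1.2) with $l_k\equiv-\tau$, restarts at every $k\ge2$, and gives*

$$\|x_{k+1}-x^*\|=\rho\|x_k-x^*\|\quad\text{for all }k\ge1.$$

*Proof.* Take $\gamma=(\kappa-1)/(\kappa+1)$. Then $1-\rho^{*2}=(1-\tau^2)(1-\gamma^2)$, so $\rho^*\ge\max\{\gamma,\tau\}$. At $\rho=\rho^*$ we have

$$a\lambda_1\ge(1-\rho^{*2})(1-\rho^*)>(1-\rho^*)^2,\qquad a\lambda_2=(1+\tau)^2(1+\gamma)^2(1-\gamma)<(1+\rho^*)^2.$$

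The last inequality is clear if $\tau=0$. If $\kappa\ge5$, it follows from $(1+\gamma)^2(1-\gamma)\le25/27$. Thus (2.4) holds for $\rho$ near $\rho^*$.

For $\rho<\rho^*$, Lemma 2.2 gives $\cos\theta_k^{(2)}>\cos\theta_k^{(1)}$ for all $k\ge2$. It also gives (1.2), since $\tau\le1-2\delta$. After replacing $Q$ by $aQ$, we have $s_k=d_k^{(2)}$ for $k\ge2$.

It remains to make $s_1$ the Newton step. Since $g_1^Ts_1<0$, there is a symmetric positive definite $B$ with $Bs_1=-g_1$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. With $r=(1-\rho)\|x_1\|/2$ and $\eta\in(0,1)$, set

$$\chi(x)=\phi\Big(\eta\log\frac{\|x-x_1\|}r\Big),\qquad f(x)=aQ(x)+\tfrac12\chi(x)\,(x-x_1)^T(B-aH)(x-x_1),$$

where $\chi(x_1)=1$. The derivatives of $\chi$ of order $i=1,2$ are $O(\eta\|x-x_1\|^{-i})$. Hence $\nabla^2f=(1-\chi)aH+\chi B+O(\eta)$ uniformly, and $f$ is uniformly convex for small $\eta$. The value and gradient at $x_1$ are unchanged, $G_1=B$, and $f=aQ$ near the ball $\|x\|\le\|x_2\|$. This proves the result for $n=4$. For $n>4$, add $a/2$ times the sum of squares of the other variables. $\square$

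For $\tau=0$ the searches in this example are exact. So with exact searches and $n\ge4$, the worst-case rate of the restarted Newton method equals that of steepest descent. Without the restart, Newton's method would solve the example in two iterations.

The experiments in [2] use a milder test, which also accepts $d_k^{(1)}$ whenever $\cos\theta_k^{(1)}\ge0.1$. Theorem 2.3 holds for that test as well if $\kappa\ge400$, since then $\sqrt{1-\gamma^2}<0.1$.

## 3. Linear convergence from typical starting points

The example above was specially designed. We now show that the Newton direction is also rejected for ever on ordinary functions, from starting points arbitrarily near the solution.

**Assumption 3.1** (i) The function $f$ is uniformly convex and $C^4$, with minimizer $x^*=0$ and $H=\nabla^2f(0)$. (ii) Newton iterations use $\alpha_k=1$. Restarts satisfy (1.2) and $|l_k|\le C_0\|x_k\|$ for a fixed $C_0$, as exact searches do.

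For $x_1$ near $0$, the unit Newton steps also satisfy (1.2), and $\cos\theta_k\ge\cos\theta_k^{(1)}$ is bounded away from zero. Zoutendijk's estimate [13] states that (1.2) implies

$$f_k-f_{k+1}\ge\frac{\delta(1-\sigma)}{Lq_k}, \tag{3.1}$$

where $L$ is a Lipschitz constant of $g$. Hence $f_k-f(0)$ decreases at least geometrically. With constants independent of the run, we obtain

$$\|p_k\|=O(\|x_k\|^{-1}),\qquad\sum_{i\ge k}\|x_i\|=O(\|x_k\|). \tag{3.2}$$

The analysis rests on the two quantities

$$E_k=g_k^Tx_k,\qquad I_k=E_kq_k^{(2)}+x_k^Tp_k^{(2)}\quad(k\ge2),$$

where we put $I_k=0$ if $x_k=0$. For the linear conjugate gradient method, the relation $I_k=0$ is a form of the formula of Hestenes and Stiefel [6] for the decrease of the Euclidean error. The next lemma shows that $I_k$ is nearly conserved whatever its value, and that it governs the test (1.4).

**Lemma 3.2** *Under Assumption 3.1, the following hold for the method (1.4), uniformly for $x_1$ near $0$ and for all $k$ with $x_k\ne0$:*

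$$I_{k+1}=I_k+O(\|x_k\|)\quad\text{if iteration $k$ is a restart}, \tag{3.3}$$

$$E_k\big(q_k^{(1)}-q_k^{(2)}\big)=E_k\big\|p_k^{(2)}+x_k/E_k\big\|^2-2I_k+O(\|x_k\|)\quad(k\ge2), \tag{3.4}$$

$$I_{k+1}=O(\|x_{k+1}\|/\|x_k\|). \tag{3.5}$$

*Proof.* Expanding the square gives

$$\|x_k\|^2/E_k-E_kq_k^{(2)}=E_k\big\|p_k^{(2)}+x_k/E_k\big\|^2-2I_k.$$

Since $d_k^{(1)}=-x_k+O(\|x_k\|^2)$, we have $E_kq_k^{(1)}=\|x_k\|^2/E_k+O(\|x_k\|)$. This proves (3.4).

If $x_{k+1}=0$, then (3.5) is trivial. So is (3.3), because then $p_k=-x_k/E_k$, which gives $I_k=0$ at a restart. Otherwise (2.2) gives

$$I_{k+1}=E_{k+1}q_k+x_{k+1}^Tp_k+l_k(1-l_k)\frac{E_{k+1}}{\|g_{k+1}\|^2}. \tag{3.6}$$

The last quotient is bounded and $l_k=-g_{k+1}^Tp_k$, so (3.5) follows from (3.2).

Write $s_k=t_kp_k$. Since $g(x)=Hx+O(\|x\|^2)$,

$$E_{k+1}-E_k=(g_k+g_{k+1})^Ts_k+(g_{k+1}^Tx_k-g_k^Tx_{k+1})=-t_k(1+l_k)+O(\|x_k\|^3).$$

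Also $x_{k+1}^Tp_k=x_k^Tp_k+t_kq_k$. At a restart, (3.6) therefore becomes

$$I_{k+1}=I_k-l_kt_kq_k+O(q_k\|x_k\|^3)+O(|l_k|).$$

As $t_kq_k=\|s_k\|\|p_k\|$ is bounded, this is (3.3). $\square$

For a quadratic with exact searches, the same calculations give (3.3) and (3.4) without error terms.

After a Newton step, the sign of $I_k$ is determined by the third derivative. Define the vector $T=T(u)=\frac12\nabla^3f(0)[u,u]$ and the polynomial

$$P(u)=\|T\|^2\,u^TH^{-1}T-(u^TT)(T^TH^{-1}T).$$

It is homogeneous of degree seven, and hence odd.

**Theorem 3.3** *Let Assumption 3.1 hold, and let $K$ be a compact subset of the unit sphere on which $P>0$. There is a $c>0$ such that, for all small $\varepsilon>0$ and all $x_1\in\varepsilon K$, the method (1.4) restarts at every $k\ge2$ and*

$$\|x_{k+1}\|\ge c\,\varepsilon\|x_k\|\quad\text{for all }k\ge1. \tag{3.7}$$

*Consequently, if $P\not\equiv0$, the convergence is only linear from a proportion at least $1/2-o(1)$ of the ball $\|x_1\|\le\varepsilon$, as $\varepsilon\to0$.*

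*Proof.* Let $x_1=\varepsilon u$ with $u\in K$. The vector $T(u)$ is bounded away from zero on $K$. Taylor expansion gives

$$x_2=\varepsilon^2H^{-1}T+O(\varepsilon^3),\qquad p_1=-\frac u{\varepsilon\,u^THu}+O(1),\qquad l_1=\varepsilon\frac{u^TT}{u^THu}+O(\varepsilon^2). \tag{3.8}$$

Substituting in (3.6), we find

$$I_2=-\varepsilon\frac{P(u)}{\|T\|^2\,u^THu}+O(\varepsilon^2). \tag{3.9}$$

Thus $I_2\le-2c_1\varepsilon$ for some $c_1>0$, while $\sum_{k\ge2}\|x_k\|=O(\varepsilon^2)$ by (3.2).

Let $k\ge2$, and suppose that iterations $2,\dots,k-1$ are restarts. By (3.3), $I_k\le-c_1\varepsilon$, provided that $\varepsilon$ is below a bound independent of $k$. In particular $x_k\ne0$. The right side of (3.4) is then at least $2c_1\varepsilon-O(\varepsilon^2)>0$, so iteration $k$ is a restart too. By induction this holds for every $k\ge2$, and (3.5) gives (3.7).

If $P\not\equiv0$, its zeros on the sphere have measure zero. Since $P$ is odd, $K$ can be chosen to cover a proportion of the sphere arbitrarily close to $1/2$. $\square$

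The condition $P\not\equiv0$ is generic for $n\ge2$. Indeed, if $H$ is not a multiple of the identity, choose $v\ne0$ that is not an eigenvector of $H$. The third derivative with $T(u)=(v^Tu)^2v$ gives

$$P(u)=(v^Tu)^6\,b^Tu,\qquad b=\|v\|^2H^{-1}v-(v^TH^{-1}v)v\ne0. \tag{3.10}$$

So for such $H$, the third derivatives with $P\equiv0$ form a proper algebraic subset. In the case (3.10) we can also follow the other half of the starting points.

**Theorem 3.4** *Let Assumption 3.1 hold with $T(u)=(v^Tu)^2v$, where $v\ne0$ is not an eigenvector of $H$. From a proportion $1-o(1)$ of the ball $\|x_1\|\le\varepsilon$, the method (1.4) makes at most two Newton iterations and converges only linearly.*

*Proof.* By Theorem 3.3, it suffices to treat $x_1=\varepsilon u$ with $u$ in a compact subset of the sphere on which $P<0$. Then (3.8) and (3.9) still hold, and $I_2\ge2c_1\varepsilon$ for some $c_1>0$.

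Apply the linear conjugate gradient method to $\frac12z^THz$ from $z_1=H^{-1}v$, and mark its quantities by bars. Let $z_\nu$ be its last nonzero iterate. Then $\nu\ge2$, because $v$ is not an eigenvector. The quantity $\bar E_i\bar q_i+z_i^T\bar p_i$ vanishes for $i=1$, and hence for all $i\le\nu$. Also $\bar p_i=-z_i/\bar E_i$ holds for $i=\nu$ and for no smaller $i$.

Put $h=\varepsilon^2(v^Tu)^2$. We claim that iterations $2,\dots,\nu$ are restarts and that

$$x_{i+1}/h=z_i+O(\varepsilon),\qquad h\,p_{i+1}^{(2)}=\bar p_i+O(\varepsilon)\qquad(1\le i\le\nu). \tag{3.11}$$

For $i=1$ this follows from (3.8) and (2.2). Suppose that (3.11) holds for some $i<\nu$, and put $k=i+1$. The right side of (3.4) has a positive limit as $\varepsilon\to0$, so iteration $k$ is a restart. From $1-l_k=p_k^Ty_k$ we get $t_k=(1+O(h))/p_k^THp_k$. This, (2.2) and $z_{i+1}\ne0$ give (3.11) for $i+1$.

At $k=\nu+1$, the first term on the right of (3.4) is $O(\varepsilon^2)$, whereas $I_k\ge c_1\varepsilon$ by (3.3). So this is a Newton iteration. Theorem 3.3 now applies with $x_{\nu+1}$ as the starting point, provided that $P(z_\nu)>0$.

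To check this, note that $\bar p_i=-\sum_{j\le i}\bar g_j/\|\bar g_j\|^2$, where the $\bar g_j$ are orthogonal and $\bar g_1=v$. Hence $v^T\bar p_i=-1$ and $\bar p_\nu^T\bar p_i=\bar q_i$, and $\bar q_i$ increases strictly with $i$. Using $z_1=-\sum_{i\le\nu}\bar t_i\bar p_i$ and $z_\nu=-\bar E_\nu\bar p_\nu$, we obtain

$$v^Tz_\nu=\bar E_\nu>0,\qquad b^Tz_\nu=\|v\|^2\bar E_\nu\sum_{i=1}^\nu\bar t_i(\bar q_i-\bar q_1)>0.$$

By (3.10), $P(z_\nu)>0$. $\square$

After a translation, Theorem 3.4 covers $f(x)=\frac12x^TAx+\exp(c^Tx)$ whenever $A$ is positive definite and $c\ne0$ is not an eigenvector of $A$.

## 4. A limitation of general restart tests

One might hope to keep the directions (1.3) and repair the method by a better test. We now rule this out for a wide class of tests.

**Definition 4.1** A *test with finite memory* has an integer $m\ge0$ and a finite set of states, one of which is initial. At iteration $k\ge2$, the choice between a Newton iteration and a restart, and the next state, are functions of the present state and of the ordered record

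$$(x_i,f_i,g_i,G_i),\qquad\max\{1,k-m\}\le i\le k.$$

The test is *invariant* if these functions are unchanged when all entries of the record are replaced by

$$(cVx_i+b,\ c^2f_i+e,\ cVg_i,\ VG_iV^T), \tag{4.1}$$

where $c>0$, $V$ is orthogonal, $b\in\mathbb R^n$ and $e\in\mathbb R$.

No continuity is required. The class contains (1.4) and every other test based on the two angles. It also contains periodic tests, Powell's test [10] on $|g_{k-1}^Tg_k|/\|g_k\|^2$, tests on the eigenvalues of $G_k$ or on ratios of recent gradient norms or decreases of $f$, and all finite combinations of these.

**Theorem 4.2** *Let $n\ge3$, and let an invariant test with finite memory choose between the directions (1.3). There are a function $f\in C^\infty(\mathbb R^n)$ with bounded level sets and a starting point such that, with exact line searches, every $G_k$ is positive definite, the strong Wolfe conditions hold, and $x_k$ converges to a point $x^*$ for which one of the following is true:*

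(i) *$g(x^*)\ne0$;*

(ii) *$g(x^*)=0$, $\nabla^2f(x^*)$ is positive definite, and $\|x_{k+1}-x^*\|=\rho\|x_k-x^*\|>0$ for some $\rho\in(0,1)$ and all large $k$.*

*Proof.* It suffices to treat $n=3$. For larger $n$, we add half the sum of squares of the other variables and start these at zero; this induces an invariant test with finite memory on $\mathbb R^3$. Let the test have $S$ states, and put $N=m+S+1$. We first construct the data shown to the test, and then a function that produces them.

*Step 1: the models.* For $j\ge1$ put

$$\rho_j=\frac1{1+2^{-j}},\qquad\varepsilon_j=(1-\rho_j^2)^{1/2}\le2^{(1-j)/2}.$$

*Model $j$* is (2.5) with $\tau=0$, $\rho=\rho_j$ and $\gamma=\rho_{j+1}=2\rho/(1+\rho)$. Here $a=\varepsilon_j^2$, $a\lambda_1=(1-\rho)^2$ and $a\lambda_2=(1-\rho)(1+3\rho)$. So (2.4) holds, $\omega_1=1$, and we may restrict the model to $\mathbb R\times\mathbb C=\mathbb R^3$. Call $w=(-1,0,0)$ its *axis*.

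Write $\hat v=v/\|v\|$. Lemma 2.2 gives

$$\hat s_k^Tw=2^{-1/2},\qquad g_{k+1}^Ts_k=0,\qquad\cos\theta_k=\varepsilon_j,\qquad\cos\theta_k^{(1)}=\varepsilon_{j+1}, \tag{4.2}$$

$$\|d_k^{(1)}\|=\frac{\|s_k\|}{\varepsilon_j\varepsilon_{j+1}},\qquad\|\nabla^2Q\|\le2\varepsilon_j\frac{\|g_1\|}{\|s_1\|}. \tag{4.3}$$

Moreover $\lambda_1\le\varepsilon_j^2$, $1\le\lambda_2\le2$ and $|1-\omega_2|\le|1-\rho\omega_2|+1-\rho\le3\varepsilon_j$. Hence

$$|\hat g_k^Tw|\le\varepsilon_j,\qquad\|\hat d_k^{(1)}-w\|\le\varepsilon_j,\qquad\|\hat s_{k+1}-\hat s_k\|\le3\varepsilon_j. \tag{4.4}$$

The essential feature of (4.2) is that the Newton angle of model $j$ is the step angle of model $j+1$.

A *copy* of a model consists of a quadratic $c'Q(V^T(x-b)/c)+e$, the points $cVx_k+b$ and the axis $Vw$, where $c,c'>0$ and $V$ is orthogonal. Copies satisfy (4.2)–(4.4), and all their steps after the first are along $d_k^{(2)}$. We may prescribe the first point of a copy of model $j$, the value and the gradient $g\ne0$ there, and the first step $s$, subject only to $\hat g^T\hat s=-\varepsilon_j$. Reflection in the plane through that point spanned by $g$ and $s$ gives a second copy with the same prescribed data.

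*Step 2: the stages.* Fix a large $J$, depending only on $N$. Let $Q_J$ be model $J$, with axis $w_J$. Let $x_1$ be its first point, and take $f_1,g_1,G_1$ from $Q_J$.

Stage $j>J$ begins at an iterate $z_j$ whose data come from $Q_{j-1}$ and at which the Newton direction is taken. In particular $z_{J+1}=x_1$. Let $u_j$ be the unit Newton direction at $z_j$. By (4.2), there is a copy $Q_j$ of model $j$ with first point $z_j$, with first step $j^{-2}u_j$, and with the same value and gradient at $z_j$ as $Q_{j-1}$. Denote its axis by $w_j$.

The next iterates are the successive points of this copy, with data taken from $Q_j$, for as long as the test chooses restarts. If it chooses the Newton direction at one of them, that point is $z_{j+1}$ and stage $j$ is *finished*.

A finished stage has at most $N$ steps. To see this, number the points of the stage $0,1,2,\dots$. From point $m+1$ on, the record contains only data from $Q_j$, and successive records are related by a map (4.1) with $c=\rho_j$. So from there on the decision and the next state depend only on the present state. If the test restarts at all of the points $m+1,\dots,N$, then a state has been repeated, and the test restarts for ever.

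*Step 3: making the path monotone.* In this step the implied constants depend only on $N$. By (4.4), each step $s$ of a finished stage $j$ satisfies

$$\hat s=u_j+O(2^{-j/2})=w_{j-1}+O(2^{-j/2}). \tag{4.5}$$

For $j\ge J+2$, we can choose between the two mirror copies so that

$$w_j=w_{j-2}+O(2^{-j/2}). \tag{4.6}$$

Indeed, let $g$ be the gradient at $z_j$, and let $v$ be a unit vector orthogonal to $g$ and $u_j$. Since $\hat g^Tu_j=-\varepsilon_j$, any unit vector $\xi$ with

$$\xi^Tu_j=2^{-1/2}+O(2^{-j/2}),\qquad\xi^T\hat g=O(2^{-j/2})$$

has the form $(u_j\pm v)/\sqrt2+O(2^{-j/2})$. By (4.2) and (4.4), this applies to $w_j$, and the mirror copy gives the opposite sign. It also applies to the last unit step of stage $j-1$, which is orthogonal to $g$ and has inner product $2^{-1/2}$ with $w_{j-1}=u_j+O(2^{-j/2})$. We choose the copy for which the two signs agree. Then (4.5) for stage $j-1$ gives (4.6).

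Summing (4.6) shows that every axis is within $O(2^{-J/2})$ of $w_J$ or of $w_{J+1}$. By (4.2) and (4.4), $w_J^Tw_{J+1}=2^{-1/2}+O(2^{-J/2})$. From now on, let $w$ be the axis of the unfinished stage if there is one, and let $w=w_J$ otherwise. For large $J$ we obtain

$$w^Ts_k\ge\tfrac12\|s_k\|\quad\text{for all }k. \tag{4.7}$$

This follows from (4.5) in the finished stages and from (4.2) in the unfinished one.

The steps of stage $j$ have lengths $j^{-2},\,j^{-2}\rho_j,\,j^{-2}\rho_j^2,\dots$. Hence $\sum\|s_k\|<\infty$, and $x_k$ has a limit $x^*$.

*Step 4: the function.* Let $\psi\in C^\infty(\mathbb R)$ satisfy $\psi(t)=0$ for $t\le1/8$, $\psi(t)=1$ for $t\ge1/4$, and $0\le\psi'\le16$. Summing over the stages that occur, define

$$F(x)=Q_J(x)+\sum_{j>J}\psi\Big(\frac{j^2\,w^T(x-z_j)}{w^Tu_j}\Big)\big(Q_j(x)-Q_{j-1}(x)\big).$$

The gradient norms decrease from $\|g_1\|=1$, so (4.3) gives $\|\nabla^2Q_j\|\le2j^2\varepsilon_j$ for $j>J$. The difference $Q_j-Q_{j-1}$ has zero value and gradient at $z_j$, and $w^Tu_j\ge1/2$. Therefore, on any bounded set, the $j$th term and its derivatives up to order $r$ are $O(j^{2r+2}2^{-j/2})$. It follows that $F\in C^\infty$. Using a smooth cutoff, let $f$ equal $F$ on a large ball containing the path and its limit in its interior, and $\|x\|^2$ outside a larger ball.

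By (4.7), $w^Tx$ increases along the path. Hence $f=Q_{j-1}$ near $z_j$, and $f=Q_j$ near every point of stage $j$ beyond the first quarter of its first step. So $f$ has the prescribed data at all iterates, and every restart step is an exact line search.

Now consider the first step $s$ of stage $j$. Let $g$ and $d^{(1)}$ be the gradient and Newton direction at $z_j$, and put $\mu=\|s\|/\|d^{(1)}\|$. Then $0<\mu\le1$ for large $J$. This holds for $j=J+1$ because $\|d^{(1)}\|\ge1$. For later $j$ it holds because (4.3) gives $\|d^{(1)}\|\ge(j-1)^{-2}\rho_{j-1}^N/(\varepsilon_{j-1}\varepsilon_j)$.

On the line $z_j+ts$, the quadratics $Q_j$ and $Q_{j-1}$ are minimized at $t=1$ and $t=1/\mu$ respectively. So, for $0\le t\le1$,

$$\frac{d}{dt}f(z_j+ts)=|g^Ts|\Big(-1+\mu t+(1-\mu)\big(t\psi(t)+\tfrac12t^2\psi'(t)\big)\Big).$$

The factor in large parentheses is at most $-1/4$ for $t\le1/4$, and equals $t-1$ for $t\ge1/4$. Since $f=Q_j$ near $z_j+s$, the first local minimizer is $t=1$. Thus all searches are exact. They satisfy $f_{k+1}-f_k=\frac12g_k^Ts_k$ and $l_k=0$, and hence the strong Wolfe conditions.

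If every stage is finished, then $\|g_k\|\ge\prod_{j>J}\rho_j^N>0$ for all $k$, and (i) holds. If stage $j$ is unfinished, then $x^*$ is the minimizer of $Q_j$ and $f=Q_j$ near $x^*$. In that case (ii) holds with $\rho=\rho_j$. $\square$

For the test that never restarts, alternative (i) is the phenomenon found in [8]. For the test that always restarts, alternative (ii) is of the kind found in [1]. Theorem 4.2 shows that no invariant test with finite memory escapes both.

The theorem fails if we change the restart direction, drop invariance, or drop finite memory. To see this, consider three rules, each of which restarts unless $G_k$ is positive definite and the stated condition holds.

- **(a)** The restart direction is $-g_k$. The condition is that iteration $k-1$ was a restart or that $\|g_k\|\le\|g_{k-1}\|/2$.
- **(b)** The restart direction is $d_k^{(2)}$. The condition is $\cos\theta_k^{(1)}\ge\min\{\cos\theta_k^{(2)},\|g_k\|\}$.
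- **(c)** The restart direction is $d_k^{(2)}$. The condition is $\cos\theta_k^{(1)}\ge\min\{\cos\theta_k^{(2)},k^{-1/2}\}$.

The test in (a) is invariant and has finite memory. The test in (b) is not invariant, and the one in (c) needs an unbounded counter. These rules use standard devices, namely spacer steps [7] and vanishing angle thresholds. The convergence argument for (b) and (c) is that of [2].

**Proposition 4.3** *Let $f\in C^3(\mathbb R^n)$ have bounded level sets. With the line search (1.2), each of the rules (a), (b), (c) either reaches a stationary point or gives $\liminf\|g_k\|=0$. Suppose also that $x_k$ converges to a stationary point with positive definite Hessian, and that late Newton iterations have $\alpha_k=1$ or $l_k=0$. Then the convergence is Q-quadratic.*

*Proof.* By (3.1), $\sum1/q_k<\infty$. Suppose that $\|g_k\|\ge c$ for all $k$, where $0<c\le1$. Rule (a) then restarts infinitely often, and $1/q_k\ge c^2$ at each restart. Rules (b) and (c) give $q_k\le\max\{q_{k-1}+c^{-2},kc^{-4}\}$ by (2.2), so $q_k=O(k)$. Both conclusions contradict $\sum1/q_k<\infty$.

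Near the limit $x^*$, a Newton iteration has $\alpha_k=1+O(\|x_k-x^*\|)$, and so $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$. Under (a), a late restart is followed by a Newton iteration, and a late Newton iteration at least halves $\|g_k\|$. Under (b) and (c), the threshold tends to zero while $\cos\theta_k^{(1)}$ stays bounded away from zero. In each case all late iterations are Newton iterations. $\square$

## 5. Conclusions

The global convergence theorem for the Dai–Yuan restart cannot be strengthened to preserve the local speed of Newton's method. With exact searches in four or more variables, the worst-case rate of the restarted method is that of steepest descent. Under Assumption 3.1, superlinear convergence is lost, for generic functions of two or more variables, from asymptotically at least half of the nearby starting points. In three or more variables, no invariant test with finite memory guarantees both global and superlinear convergence with this restart direction on smooth functions with bounded level sets. Such a test does exist for the negative gradient, which in this respect is the better restart direction. If the Dai–Yuan direction is to be kept, a vanishing threshold as in rule (b) or (c) restores quadratic convergence. We have not determined the exact worst-case rate of (1.4) for $n=2$ and $n=3$.
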